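# A Sharp Curvature Threshold for Trajectory Convergence of SGD with Random Reshuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Zhou (2020) state that constant-step SGD with random reshuffle converges to a single point when the $L$-smooth sample losses share their minimizers and satisfy the convexity inequality toward the nearest one. We show that this conclusion needs curvature, and we determine how much. Let $\kappa(r)$ be the condition number of the sample losses at distance $r$ from the solution set. If $\sqrt{\kappa}$ is integrable at zero, every trajectory with step size below $1/L$ converges. If it is not, and $\kappa$ exceeds a constant depending on the number $n\ge4$ of samples, we construct a problem in $\mathbb R^4$ with a convex total loss on which the trajectory accumulates at every point of a segment, or a line, of minimizers. This happens for every step size up to $1/L$, every sequence of permutations and an open set of initial points. Sampling with replacement converges almost surely on the same problem. For power laws, the threshold is quartic growth of the losses. In the integrable case with a convex solution set, we also bound how far the limit lies from the initially nearest minimizer, tightly for fixed $n\ge4$, fixed step size and large $\kappa$.

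## 1. Introduction

Consider the finite-sum problem
$$\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta),\tag{P}$$
with total loss $f$ and sample losses $\ell_i$. An over-parameterized model fits all samples at once, usually on a whole continuum $\Theta^*$ of parameters. Approaching $\Theta^*$ is then weaker than settling on a model, because the iterates may keep moving along $\Theta^*$ while the loss vanishes.

Ma and Zhou (2020) studied both questions for stochastic gradient descent (SGD) with random reshuffle and a constant step size. They assume weak strong convexity, which imposes the strong convexity inequality between each point and its nearest minimizer. When the sample losses share minimizers, they obtain a linear rate for the distance to $\Theta^*$. They also state that every trajectory is bounded and convergent, even if the strong convexity parameters are zero, and they contrast this with in-expectation guarantees for sampling with replacement (*random sampling*). We examine how far these trajectory results can be taken, through three questions.

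- How fast may the curvature vanish near $\Theta^*$ before trajectory convergence is lost?
- When the trajectory converges, how far can its limit be from the minimizer nearest to the initial point?
- Is trajectory convergence more reliable under random reshuffle than under random sampling?

### 1.1 Our Contributions

We let the strong convexity parameter be a nondecreasing function $\mu(r)$ of the distance to the solution set. For $L$-smooth losses with common minimizers, the answers depend on
$$J(D)=\int_0^D\sqrt{L/\mu(r)}\,dr,$$
where $D$ is the initial distance. Our lower bounds require $\mu\le c_nL$ for a constant $c_n>0$ depending only on $n$. Those for random reshuffle also require $n\ge4$.

- Suppose $J<\infty$. Then every trajectory with step size $\eta<1/L$ converges. If $\Theta^*$ is convex, $\eta=1/L$ is also allowed, and the limit is within $J(D)$ of the initially nearest minimizer. We prove a lower bound of $c_n(\eta L)^2J(D)$ that holds for every sequence of permutations.
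- Suppose $J=\infty$. Our main result is a problem with a convex total loss on which the set of limit points is a whole segment or line of minimizers. One problem works for all $\eta\le1/L$ and all sequences of permutations, from an open set of initial points. Random sampling converges almost surely on it. If the total loss may be nonconvex, random sampling can fail as well.

The second result disproves the boundedness and convergence statements of Ma and Zhou in the case of zero strong convexity parameters. Section 5.3 explains which of their conclusions are affected.

### 1.2 Related Works

**SGD with random sampling:** Liu et al. (2023) prove linear convergence under interpolation, quadratic growth and an aiming condition toward the nearest minimizer. They confine the iterates by a further condition, uniform aiming, which every convex total loss satisfies. Our examples show that convexity of the total loss does not confine reshuffled iterates in the same way.

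**SGD with random reshuffle:** De Sa (2020) shows that reshuffling can be slower than random sampling, while Liu (2026) proves rate bounds favoring it for smooth convex sample losses. The closest result on iterates is by Li et al. (2023). They prove that bounded reshuffled trajectories converge under a Kurdyka–Łojasiewicz (KL) inequality and suitable diminishing step sizes. We show that this fails for constant step sizes, however small, even with common minimizers.

**Trajectory length and non-convergence:** Our upper bounds adapt Łojasiewicz-type length arguments; see Bolte et al. (2010). Gupta et al. (2021) bound the length of gradient descent by $O(\sqrt\kappa D)$ under the Polyak–Łojasiewicz inequality. Classical non-convergent descent trajectories use objectives that violate the KL inequality (Absil et al., 2005). In contrast, our total loss can be a convex quartic polynomial near its minimizers.

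**Ideas used in the constructions:** Storing the visited samples in the iterate is a device from nonsmooth lower bounds (Koren et al., 2022; Vansover-Hager et al., 2025). Directed motion from periodic forces of zero mean is the ratchet effect of statistical physics (Büttiker, 1987; Reimann, 2002).

## 2. Introduction to Curvature Profiles

We write $\mathrm{dist}_A(x)$ for the distance from $x$ to a closed set $A$, and $\mathrm{proj}_A(x)$ for the set of nearest points.

**Assumption 1** (Full minimizer coherence). *Each $\ell_i$ is differentiable and attains its minimum, normalized to $0$, on a set $\Theta_i^*$. The set $\Theta^*=\bigcap_i\Theta_i^*$ is nonempty.*

**Definition 1** (Curvature profile). *A curvature profile is a nondecreasing function $\mu:(0,\infty)\to(0,L]$. Put $\kappa(r)=L/\mu(r)$ and $J(D)=\int_0^D\sqrt{\kappa(r)}\,dr$. The profile is integrable if $J(D)<\infty$ for one, and hence every, $D>0$.*

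**Assumption 2.** *For a curvature profile $\mu$, every sample loss satisfies:*

1. *For all $x,x'$,*
$$\ell_i(x')\le\ell_i(x)+\langle x'-x,\nabla\ell_i(x)\rangle+\tfrac L2\|x'-x\|^2.$$
2. *For all $x$ and all $\omega\in\mathrm{proj}_{\Theta_i^*}(x)\cup\mathrm{proj}_{\Theta^*}(x)$ with $\omega\ne x$,*
$$\ell_i(\omega)\ge\ell_i(x)+\langle\omega-x,\nabla\ell_i(x)\rangle+\tfrac12\mu(\|x-\omega\|)\|x-\omega\|^2.$$

A constant profile gives the weak strong convexity of Ma and Zhou. Dropping the last term gives what they call *restricted convexity*, which therefore holds under every profile.

The basic examples are the power profiles $\mu(r)=c\min\{r^{p-2},1\}$ with $p\ge2$. They describe losses that grow at least like the $p$-th power of the distance near $\Theta^*$, and they are integrable exactly when $p<4$.

Smoothness and nonnegativity give the standard bounds
$$\|\nabla\ell_i(x)\|^2\le2L\ell_i(x)\le L^2\mathrm{dist}^2_{\Theta^*}(x).\tag{1}$$

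## 3. SGD with Random Reshuffle

Starting from $\theta_0$, SGD performs the updates
$$\theta_{k+1}=\theta_k-\eta\nabla\ell_{\xi(k)}(\theta_k),\qquad k=0,1,\dots$$
Epoch $B$ consists of the iterations $nB,\dots,nB+n-1$. Under *random reshuffle*, the indices of each epoch form a fresh random permutation. *Incremental sampling* reuses one permutation, so statements about every sequence of permutations cover it too. Under *random sampling*, the indices are independent and uniform.

Throughout, $\gamma=\eta L\in(0,1]$, $d_k=\mathrm{dist}_{\Theta^*}(\theta_k)$, $D=d_0$ and $\omega_k\in\mathrm{proj}_{\Theta^*}(\theta_k)$. The trajectory stops moving once $d_k=0$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\eta\le1/L$. For every index sequence and every $k$ with $d_k>0$,*
$$\|\theta_{k+1}-\omega_k\|^2\le\big(1-\eta\mu(d_k)\big)d_k^2-(\gamma^{-1}-1)\|\theta_{k+1}-\theta_k\|^2.$$
*Moreover, $d_k$ decreases to zero and $\|\theta_{k+1}-\theta_k\|\le d_k$.*

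Thus the iterates always approach $\Theta^*$. Only their motion along it is in question.

## 4. Analysis under Integrable Profiles

### 4.1 Convergence of SGD Trajectory

**Theorem 1** (Trajectory convergence). *Let Assumptions 1 and 2 hold. For every index sequence and every $K$:*

1. *If $\eta<1/L$, then $\displaystyle\sum_{k<K}\|\theta_{k+1}-\theta_k\|\le\frac1{\sqrt{1-\gamma}}\int_{d_K}^D\sqrt{\kappa(r)}\,dr$.*
2. *If $\eta\le1/L$ and $\Theta^*$ is convex, then $\displaystyle\sum_{k<K}\|\omega_{k+1}-\omega_k\|\le\int_{d_K}^D\sqrt{\kappa(r)}\,dr$.*

*If the profile is integrable, then in either case $\theta_k$ converges to some $\theta_\infty\in\Theta^*$. In the second case, $\|\theta_\infty-\omega_0\|\le J(D)$.*

Requiring curvature of every sample loss excludes problems such as over-parameterized least squares, as Fan et al. (2023) point out. Under random reshuffle, growth of the total loss suffices.

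**Proposition 1** (Growth of the total loss). *Let Assumption 1 hold, and let the sample losses be $L$-smooth and restricted convex. Suppose that $f(x)\ge\frac12\mu(r)r^2$ whenever $r=\mathrm{dist}_{\Theta^*}(x)>0$, for an integrable profile $\mu$. If $\eta<1/L$, then for every sequence of permutations the trajectory converges to a point of $\Theta^*$, and its length is at most $\frac{2(1+n\gamma)}{1-\gamma}J(D)$.*

### 4.2 Lower Bound Analysis

We write points of $\mathbb R^4$ as $(u,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$. From now on, $c_n>0$ is a sufficiently small constant depending only on $n$.

**Theorem 2** (Location of the limit). *Let $n\ge4$ and $\eta\le1/L$, and let $\mu\le c_nL$ be an integrable profile. There is a problem on $\mathbb R^4$ satisfying Assumptions 1 and 2, with $L$-Lipschitz sample gradients, a convex total loss and the $z$-axis as solution set, that has the following property. For every $D>0$ and every sequence of permutations, the trajectory from $(D,0,0)$ satisfies*
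$$c_n\gamma^2J(D)\le\|\theta_\infty-\omega_0\|\le J(D).$$

Consider a constant profile and $\eta=1/L$, the setting of the rate theorem of Ma and Zhou. For fixed $n\ge4$, $\kappa\ge1/c_n$ and convex $\Theta^*$, the worst-case displacement is $\Theta(\sqrt\kappa D)$. In this case the total loss of our example is just the quadratic $2\mu\,\mathrm{dist}^2_{\Theta^*}$.

### 4.3 Comparison to Other Sampling Schemes

The next statement follows from the standard stochastic Fejér argument (Robbins and Siegmund, 1971; Combettes and Pesquet, 2015). We include it for comparison.

**Proposition 2** (Random sampling). *Let Assumptions 1 and 2 hold with any profile, and let $f$ be convex. Under random sampling with $\eta\le1/L$, the trajectory converges almost surely to some $\theta_\infty\in\Theta^*$, and $\mathbb E\|\theta_\infty-\omega_0\|^2\le D^2$.*

On the quadratic example above, random sampling therefore ends within root mean square distance $D$ of $\omega_0$. Every reshuffled run ends at distance at least $c_n\sqrt\kappa D$.

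## 5. Analysis under Non-integrable Profiles

### 5.1 Non-convergence of SGD Trajectory

Our main result shows that the integrability condition of Theorem 1 cannot be weakened. Note that truncating a profile at $c_nL$ does not change whether it is integrable.

**Theorem 3** (Every minimizer is a limit point). *Let $n\ge4$, let $\mu\le c_nL$ be a non-integrable profile, and let $I\subset\mathbb R$ be a closed interval of positive, possibly infinite, length. There is a problem on $\mathbb R^4$ such that:*

1. *Assumptions 1 and 2 hold, the sample gradients are $L$-Lipschitz, $f$ is convex, and $\Theta_i^*=\Theta^*=\{(0,0,z):z\in I\}$ for all $i$.*
2. *For every $\eta\le1/L$, there is an open set $U_\eta$ containing the half-plane $\{u>0,\ y=0\}$ with the following property. For every $\theta_0\in U_\eta$ and every sequence of permutations, the set of limit points of $\{\theta_k\}_k$ equals $\Theta^*$.*

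For $I=[-1,1]$ the trajectory is bounded and does not converge. For $I=\mathbb R$ it is unbounded. With the power profile $p=4$, the total loss near $\Theta^*$ is
$$f(u,y,z)=C\,(u^2+\|y\|^2)^2+\tfrac L8\mathrm{dist}_I^2(z)\tag{2}$$
for a constant $C>0$.

We outline the construction, which is given in Appendices D and E. The coordinate $u$ decays slowly, and the direction of $y$ records which samples have been used in the current epoch. Those samples cannot be drawn again in that epoch. We can thus attach a force to all unused samples and cancel it in $f$ through the used ones.

After one, two and three samples, we apply periodic forces in $z$ whose phases differ by a third of a period. They cancel to first order and leave a second-order drift of a prescribed sign. For a power profile, this drift accumulates to order $r\sqrt{\kappa(r)}$ while $u$ falls from $r$ to $r/2$. Summing over scales gives $J$.

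### 5.2 Comparison to Other Sampling Schemes

By Proposition 2, random sampling converges almost surely on the problems of Theorem 3, from every initial point and for every $\eta\le1/L$. Without convexity of $f$, it has the same threshold as random reshuffle.

**Proposition 3** (Random sampling, nonconvex total loss). *Let $n\ge2$ and let $\mu\le c_nL$ be a non-integrable profile. There is a problem in $(u,z)\in\mathbb R^2$ satisfying Assumptions 1 and 2, with $L$-Lipschitz sample gradients and the $z$-axis as solution set, on which random sampling gives $z_k\to+\infty$ almost surely, for every $\eta\le1/L$ and every $u_0>0$.*

The table summarizes the results for $n\ge4$, $\eta<1/L$ and $\mu\le c_nL$.

| Setting | Random reshuffle or incremental sampling | Random sampling |
|---|---|---|
| Integrable profile | always converges | always converges |
| Non-integrable profile, convex $f$ | can fail for every order | converges almost surely |
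| Non-integrable profile, general $f$ | can fail for every order | can fail almost surely |

### 5.3 Implications for Existing Results

Our examples are restricted convex. Theorem 3 therefore contradicts Lemma 2 (bounded trajectory) and Theorem 1 (trajectory convergence) of Ma and Zhou in the case $\mu_i=0$, which they explicitly include. Their Lemma 1 would imply $\|\theta_\infty-\omega_0\|\le D$, so by our Theorem 2 it fails even when all $\mu_i>0$.

The reason is that their proofs apply the convexity inequality at every minimizer, whereas their assumption provides it only at the nearest one. The stronger hypothesis would force each $\Theta_i^*$ to be convex. Their linear rate for the distance is unaffected. Their convergence conclusion also holds when all $\mu_i>0$, since the steps then decay geometrically by our Lemma 1.

Finally, the function (2) is semialgebraic and so satisfies the KL inequality. Taking $I=[-1,1]$ shows that the theorem of Li et al. (2023) does not extend to constant step sizes.

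## 6. Conclusion

For smooth losses with common minimizers and $\eta<1/L$, integrability of $\sqrt\kappa$ guarantees trajectory convergence. For $n\ge4$ and $\mu\le c_nL$, no weaker condition on the profile does so under random reshuffle, even if the total loss is convex. Random sampling needs no such condition in the convex case.

We have not settled the endpoint $\eta=1/L$ for nonconvex solution sets, the reshuffling lower bounds for $n\le3$, or the best dependence of $c_n$ on $n$. Our sample losses have Lipschitz gradients, and higher smoothness may change the threshold.

## A. Proof of Lemma 1

Expanding the square and applying Assumption 2 at $\omega_k$ gives
$$\|\theta_{k+1}-\omega_k\|^2\le d_k^2-2\eta\ell_{\xi(k)}(\theta_k)-\eta\mu(d_k)d_k^2+\|\theta_{k+1}-\theta_k\|^2.\tag{3}$$
By (1), $2\eta\ell_{\xi(k)}(\theta_k)\ge\gamma^{-1}\|\theta_{k+1}-\theta_k\|^2$, which proves the inequality.

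In particular, $d_{k+1}^2\le(1-\eta\mu(d_k))d_k^2$. A positive limit $r$ of $d_k$ would give $d_{k+1}^2\le(1-\eta\mu(r))d_k^2$ for all $k$, a contradiction. The bound on the steps follows from (1). ∎

## B. Proof of Theorem 1

Let $\Delta_k=d_k^2-d_{k+1}^2$. Since $\kappa$ is nonincreasing, for $d_k>0$ we have
$$\frac{\sqrt{\kappa(d_k)}\,\Delta_k}{2d_k}\le\sqrt{\kappa(d_k)}\,(d_k-d_{k+1})\le\int_{d_{k+1}}^{d_k}\sqrt{\kappa(r)}\,dr.\tag{4}$$
Lemma 1 and the AM–GM inequality give
$$\Delta_k\ge2d_k\sqrt{(1-\gamma)/\kappa(d_k)}\;\|\theta_{k+1}-\theta_k\|.$$
Combining this with (4) and summing proves item 1.

If $\Theta^*$ is convex, the projection satisfies $\|\theta_{k+1}-\omega_k\|^2\ge d_{k+1}^2+\|\omega_{k+1}-\omega_k\|^2$ and $\|\omega_{k+1}-\omega_k\|\le\|\theta_{k+1}-\theta_k\|$. Lemma 1 then gives
$$\Delta_k\ge\eta\mu(d_k)d_k^2+\gamma^{-1}\|\omega_{k+1}-\omega_k\|^2\ge\frac{2d_k\|\omega_{k+1}-\omega_k\|}{\sqrt{\kappa(d_k)}}.\tag{5}$$
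Item 2 follows from (4). The convergence claims follow because $d_k\to0$. ∎

## C. Proof of Proposition 1

Fix an epoch $B$. Let $\Sigma$ be the sum of $\ell_{\xi(k)}(\theta_k)$ over it, let $\Lambda$ be the length traveled, and let $r>0$ and $r'$ be the distances to $\Theta^*$ at its start and end. Inequality (3) without the curvature term, together with (1) and Cauchy–Schwarz, gives
$$r^2-r'^2\ge2\eta(1-\gamma)\Sigma,\qquad\Lambda\le\eta\sqrt{2Ln\Sigma}.$$
Smoothness and (1) imply $\sqrt{\ell_i(x')}\le\sqrt{\ell_i(x)}+\sqrt{L/2}\,\|x'-x\|$. Each sample occurs once in the epoch, so Minkowski's inequality yields
$$r\sqrt{n\mu(r)/2}\le\sqrt{nf(\theta_{nB})}\le\sqrt\Sigma+\sqrt{nL/2}\,\Lambda\le(1+n\gamma)\sqrt\Sigma.$$
Therefore
$$\Lambda\le\eta\sqrt{2Ln}\,\frac{\Sigma}{\sqrt\Sigma}\le\frac{1+n\gamma}{1-\gamma}\sqrt{\kappa(r)}\,\frac{r^2-r'^2}{r}\le\frac{2(1+n\gamma)}{1-\gamma}\int_{r'}^r\sqrt{\kappa}.$$
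Summing over epochs bounds the length. Since $\Sigma\to0$ along the epochs, $f(\theta_{nB})\to0$, and the limit lies in $\Theta^*$. ∎

## D. A Family of Sample Losses

In Appendices D, E, F, H and I we take $L=1$. The general case follows by using the profile $\mu/L$ and multiplying the resulting losses by $L$.

Fix a smooth probability density $\varrho$ supported in $(2,3)$, and define
$$\nu(r)=4\int\mu(sr)\varrho(s)\,ds,\qquad F(r)=\int_0^rs\nu(s)\,ds,\qquad g=\sqrt F.$$
The function $\nu$ is nondecreasing, and $4\mu(2r)\le\nu(r)\le4\mu(3r)$. Since $F'(r)=4\int\mu(v)\varrho(v/r)\,dv$, the function $F$ is smooth on $(0,\infty)$, with
$$0<\nu(r)\le F''(r)=-4\int\mu(sr)\,s\varrho'(s)\,ds.$$
Hence $\varepsilon:=\sup F''$ is at most an absolute constant times $\sup\mu$. By choosing $c_n$, we can make $\varepsilon$ smaller than any given constant depending on $n$. We always require $\varepsilon\le1/(200n)$.

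Monotonicity of $\nu$, the inequality $(F'^2)'\le2\varepsilon F'$ and the identity $gg''=F''/2-g'^2$ give
$$2F(r)\le rF'(r),\qquad F'^2\le2\varepsilon F,\qquad g'^2\le\varepsilon/2,\qquad|gg''|\le\varepsilon/2.\tag{6}$$

Call a function $H(t,y,z)$ on $\{t>0\}$ *admissible* if it is $C^1$, is smooth off $\{y=0\}$, vanishes for $\|y\|\ge t$, and satisfies
$$\|\nabla^qH\|\le t^{2-q}/8\qquad(q=0,1,2)$$
wherever these derivatives exist. Given admissible $H_1,\dots,H_n$, set
$$\ell_i(u,y,z)=F(\|(u,y)\|)+\tfrac18\mathrm{dist}_I^2(z)+H_i(g(u),y,z),\tag{7}$$
where the last term is zero for $u\le0$. Everything in this appendix also holds with $y$ deleted and the $H_i$ smooth.

**Lemma 2.** *The losses (7) have $1$-Lipschitz gradients and satisfy Assumptions 1 and 2, with $\Theta_i^*=\{(0,0,z):z\in I\}$.*

*Proof.* Put $r=\|(u,y)\|$ and $\zeta=\mathrm{dist}_I(z)$. The first two terms of (7) form a convex function with a $\frac14$-Lipschitz gradient.

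By (6), the Hessian of the third term has norm at most $(1+\varepsilon/2)/8\le\frac14$ on $\{u>0,\ y\ne0\}$. As $u\downarrow0$, its value is $O(u^2)$ and its gradient is $O(u)$, uniformly in $(y,z)$. It is therefore $C^1$ on the whole space, with a $\frac14$-Lipschitz gradient. The bound $\ell_i\ge\frac78F(r)+\frac18\zeta^2$ identifies $\Theta_i^*$.

Let $\omega$ be the projection of $\theta=(u,y,z)$, and consider $\langle\nabla\ell_i(\theta),\theta-\omega\rangle-\ell_i(\theta)$. The first two terms contribute
$$rF'(r)-F(r)+\tfrac18\zeta^2\ge\tfrac12rF'(r)+\tfrac18\zeta^2.$$
The third contributes only if $u>0$ and $\|y\|\le g(u)$. Both $ug(u)g'(u)$ and $g(u)^2$ are at most $rF'(r)/2$, so this contribution is in absolute value at most
$$\tfrac18\big(ugg'+2g^2+g\zeta\big)\le\tfrac7{32}rF'(r)+\tfrac1{16}\zeta^2.$$
The total is at least $\frac14rF'(r)+\frac1{16}\zeta^2$. It remains to compare this with $\frac12\mu(\|\theta-\omega\|)(r^2+\zeta^2)$. If $\zeta\le r$, the latter is at most $\mu(2r)r^2\le\frac14rF'(r)$. Otherwise it is at most $\zeta^2\sup\mu\le\zeta^2/16$. ∎

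Write $t_k=g(u_k)$. For $j\in\mathbb Z$, define
$$r_j=g^{-1}(2^{-j}),\qquad M_j=\frac{4^{-j}}{F'(r_j)^2},\qquad b_j=2^{-j}M_j.$$
By (6), $M_j\ge1/(2\varepsilon)\ge100n$.

**Lemma 3.** *If $u_k>0$ and $\|y_k\|\le t_k$, then $u_{k+1}>0$ and $(1-4\eta\varepsilon)t_k\le t_{k+1}<t_k$. If these hypotheses hold for all $k$, then $t_k\to0$. In that case, for every $j$ with $2^{-j}\le t_0$, at least $0.07M_j/\eta$ consecutive iterates satisfy $2^jt_k\in[0.7,0.8]$.*

*Proof.* If $\|y\|\le g(u)$, then $r-u\le F(u)/(2u)\le F'(u)/4$. Hence
$$F'(u)\le\nu(r)u\le F'(r)\le(1+\varepsilon/4)F'(u).$$
Also $|g'(u)\partial_tH_i|\le F'(u)/16$. It follows that $0<\partial_u\ell_i\le2F'(u)\le2\varepsilon u$. By convexity of $F$,
$$0<t_k^2-t_{k+1}^2\le2\eta F'(u_k)^2\le4\eta\varepsilon t_k^2.$$
This proves the first claim, and Lemma 1 gives $t_k\to0$.

Suppose $N$ iterates lie in the stated range. The $N+1$ steps that cross it all start from $t_k\le2^{-j}$, so each lowers $t^2$ by at most $2\eta F'(r_j)^2$. Together they lower it by at least $0.15\cdot4^{-j}$. Thus $N\ge0.075M_j/\eta-1\ge0.07M_j/\eta$. ∎

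**Lemma 4.** *If $j_0$ is the least integer with $2^{-j_0}\le g(u)$, then $\sum_{j\ge j_0}b_j\ge J(u)/204$.*

*Proof.* Since $1/g'=2gF'/F'^2$,
$$\int_{r_j}^{r_{j-1}}\frac1{g'}\le\frac{2\cdot2^{1-j}\cdot3\cdot4^{-j}}{F'(r_j)^2}=12b_j.$$
Hence $\int_0^u1/g'\le12\sum_{j\ge j_0}b_j$. On the other hand, Cauchy–Schwarz and $g(r)\le r\sqrt{2\mu(3r)}$ give
$$\int_{r/2}^r\frac1{g'}\ge\frac{r^2}{4g(r)}\ge\frac{r}{4\sqrt{2\mu(3r)}}\ge\frac1{17}\int_{3r}^{6r}\mu^{-1/2}.$$
Summing over $r=u,u/2,u/4,\dots$ yields $\int_0^u1/g'\ge J(6u)/17\ge J(u)/17$. ∎

## E. Construction for Random Reshuffle

Let $n\ge4$. We choose constants $c_*,\alpha,\rho,\lambda,\delta$ in this order, followed by an upper bound on $\varepsilon$. All of them, and all constants $C$, depend only on $n$.

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$. The function $\psi$ equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. The function $\chi$ is supported in $[0.6,0.9]$, equals $1$ on $[0.7,0.8]$, and has total variation $2$.

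**Encoding the used samples.** Set $a_i=A(1,n^i)\in\mathbb R^2$ for $i<n$, and $a_n=-\sum_{i<n}a_i$. Write $m_S=\sum_{i\in S}a_i$, and choose $A>0$ so that all $\|m_S\|\le\frac14$. Let $\mathcal S$ be the family of nonempty proper subsets of $\{1,\dots,n\}$.

Suppose $S,S'\in\mathcal S$ omit $n$ and $m_S,m_{S'}$ are parallel. Then $|S'|\sum_{i\in S}n^i=|S|\sum_{i\in S'}n^i$, and uniqueness of base-$n$ expansions gives $S=S'$. Since $m_{S^c}=-m_S$, the vectors $m_S$ with $S\in\mathcal S$ are nonzero and have distinct directions. Only complementary sets give opposite directions.

Let $P_S$ be the orthogonal projection onto $m_S^\perp$. By the above, there is $c_*\in(0,1]$ such that
$$P_S+P_{S'}\succeq c_*\mathrm{Id}\qquad\text{for all }S\subsetneq S'\text{ in }\mathcal S.\tag{8}$$

Put $w_S(y)=\psi(\angle(y,m_S)/\alpha)$ for $y\ne0$. Let $h_{i,S}=1$ for $i\notin S$, and $h_{i,S}=-(n-|S|)/|S|$ for $i\in S$, so that $\sum_ih_{i,S}=0$. Define the $2$-homogeneous functions
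$$Q_i(y)=\tfrac12\sum_{S\in\mathcal S}h_{i,S}\,w_S(y)\,\|P_Sy\|^2,\qquad Q_i(0)=0.$$
On the support of $w_S$ we have $\|P_Sy\|\le\alpha\|y\|$ and $\|\nabla w_S\|\le\|\psi'\|_\infty/(\alpha\|y\|)$. Thus $\|\nabla Q_i(y)\|\le C\alpha\|y\|$, with $C$ independent of $\alpha$. Fix $\alpha$ so small that the $w_S$ have disjoint supports in $\mathbb R^2\setminus\{0\}$ and
$$\|\nabla Q_i(y)\|\le c_*\|y\|/8.\tag{9}$$
Then fix $\rho>0$ such that, for all $S\in\mathcal S$, we have $\|m_S\|\ge10\rho$ and $w_S=1$ on the ball of radius $3\rho$ around $m_S$.

**The periodic forces.** Let $\tau_j\in(0,1]$ and $s_j\in\{\pm1\}$ be arbitrary for $j\in\mathbb Z$, and put $\sigma_j=\tau_j2^{-j}$. Define
$$G_i=\sum_{1\le|S|\le3}h_{i,S}\,w_S(y)\sum_{j\in\mathbb Z}\chi(2^jt)\Big(1-\psi\Big(\frac{\|y\|}{\sigma_j}\Big)\Big)\sigma_j^2\cos\Big(\frac{s_jz}{\sigma_j}-\frac{2\pi|S|}3\Big),$$
$$H_i=\lambda\,\psi(\|y\|/t)\,\big[-t\langle a_i,y\rangle+Q_i(y)+\delta G_i(t,y,z)\big],\qquad0<\delta\le1.$$

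At most one index $j$ is active at any $t$. On the support of its term, $\|y\|\ge\sigma_j/2$ and $2^j\le1/\sigma_j$, so each differentiation costs a factor of at most $C/\sigma_j$. Hence
$$\|\nabla^qG_i\|\le C\|y\|^{2-q}\qquad(q=0,1,2),\tag{10}$$
uniformly in $(\tau_j,s_j)$.

On $\{\|y\|\le t\}$, the $q$-th derivatives of the bracket are thus bounded by $Ct^{2-q}$, and those of $\psi(\|y\|/t)$ by $Ct^{-q}$. Fix $\lambda\le\min\{c_*/2,1/20\}$ so small that the $H_i$ are admissible for every $\delta\le1$. Since $\sum_iH_i=0$, the total loss is the convex function
$$f=F(\|(u,y)\|)+\tfrac18\mathrm{dist}_I^2(z).\tag{11}$$

Put $\beta=\eta\lambda$. Within an epoch, let $S_l$ be the set of the first $l$ samples.

**Lemma 5** (Tracking). *For suitable $\delta$ and small enough $\varepsilon$, the following holds. If $\eta\le1$, $u_0>0$ and $\|y_0\|\le\rho\beta t_0$, then for every sequence of permutations, every epoch $B$ and $0\le l\le n$,*
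$$\|y_{nB}\|\le\rho\beta t_{nB},\qquad\|y_{nB+l}-\beta t_{nB}m_{S_l}\|\le2\rho\beta t_{nB},\qquad0.98\,t_{nB}\le t_{nB+l}\le t_{nB}.$$

*Proof.* Assume the first inequality for epoch $B$. Put $T=t_{nB}$, $v_l=y_{nB+l}/(\beta T)$ and $e_l=v_l-m_{S_l}$, so that $\|e_0\|\le\rho$. We show by induction that $\|e_l\|\le2\rho$.

As long as this holds, $\|v_l\|\le0.3$, and repeated use of Lemma 3 gives $t\ge(1-4n\eta\varepsilon)T\ge0.98T$ at the current and next iterates. Thus $\|y\|<t/2$, and the cutoff $\psi(\|y\|/t)$ is locally equal to $1$. With $i=\xi(nB+l)$, the next value of $y$ is
$$y-\eta\nu(\|(u,y)\|)\,y+\beta ta_i-\beta\nabla Q_i(y)-\beta\delta\nabla_yG_i.$$
Divide by $\beta T$, and use (10) and the homogeneity of $Q_i$. This gives
$$e_{l+1}=e_l-\beta\nabla Q_i(v_l)+\beta E_l,\qquad\|E_l\|\le(n+1)\varepsilon/\lambda+C\delta.$$
Choose $\delta$ and then $\varepsilon$ so that $\|E_l\|\le c_*\rho/(8n)$ and $16n\varepsilon\le c_*\lambda$.

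For $l=0$ we have $v_0=e_0$, so (9) gives $\|e_0-\beta\nabla Q_i(v_0)\|\le(1+c_*\beta/8)\rho$. For $1\le l<n$, we have $i\notin S_l$ and $w_{S_l}=1$ near $v_l$. Therefore
$$e_{l+1}=(\mathrm{Id}-\beta P_{S_l})e_l+\beta E_l.$$
These matrices have norm at most one. Hence $\|e_{l+1}\|\le(1+c_*\beta/4)\rho\le2\rho$, which completes the induction on $l$.

By (8) and $\beta\le c_*/2$,
$$\|(\mathrm{Id}-\beta P_{S_2})(\mathrm{Id}-\beta P_{S_1})\|\le1-c_*\beta+\beta^2\le1-c_*\beta/2.$$
It follows that
$$\|e_n\|\le\big[(1-c_*\beta/2)(1+c_*\beta/8)+c_*\beta/8\big]\rho\le(1-c_*\beta/4)\rho.$$
Finally, $m_{S_n}=0$ and $t_{n(B+1)}\ge(1-4n\eta\varepsilon)T\ge(1-c_*\beta/4)T$. So the first inequality holds for epoch $B+1$. ∎

Say that epoch $B$ belongs to *layer $j$* if $\frac12<2^jt_{nB}\le1$. By Lemmas 3 and 5, the layer of epoch $0$ and each later layer consist of a finite, nonempty run of consecutive epochs. Call layer $j$ *tuned* if $2\rho\beta\le\tau_j\le4\rho\beta$. Let $\Pi$ be the projection onto $I$.

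**Lemma 6** (Drift). *In the setting of Lemma 5, and for small enough $\varepsilon$, let layer $j$ be tuned. Suppose $s_j(z_k-\Pi z_k)\le0$ at all of its iterations. Then the change of $s_jz$ over the layer is at least $-6\beta\delta\sigma_j$. If $2^{-j}\le t_0$, it is at least*
$$c'\eta^2b_j+12\beta\delta\sigma_j,\qquad c'=\frac{\rho\lambda^3\delta^2}{80n}.$$

*Proof.* During an epoch of layer $j$ we have $0.49<2^jt\le1$, so only the $j$-th term of $G_i$ can be active. Lemma 5 gives the following for step $l$ of the epoch.

- If $l=0$, then $\|y\|\le\rho\beta2^{-j}\le\sigma_j/2$, so $\partial_zG_i=0$.
- If $l\in\{1,2,3\}$, then $w_{S_l}(y)=1$, $h_{i,S_l}=1$ and $\|y\|\ge8\rho\beta t_{nB}>\sigma_j$.
- If $4\le l<n$, then $w_S(y)=0$ for all $|S|\le3$, so $\partial_zG_i=0$.

Put $\phi=s_jz/\sigma_j$ and $p_l=\beta\delta\chi(2^jt_{nB+l})\le1/20$. Apart from the term $\frac18\mathrm{dist}_I^2$, the epoch acts on $\phi$ through the three maps
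$$\Phi_{l,p_l}(\phi)=\phi+p_lV_l(\phi),\qquad V_l(\phi)=\sin(\phi-2\pi l/3),\qquad l=1,2,3.$$
By hypothesis, the omitted term adds a nonnegative amount to $\phi$ at every step. The maps are increasing, so omitting it gives a lower bound.

We have $V_1+V_2+V_3=0$ and
$$\sum_{l<l'}V_{l'}'V_l=\frac12\sum_{l<l'}\Big[\sin\Big(2\phi-\frac{2\pi(l+l')}3\Big)+\sin\frac{2\pi(l'-l)}3\Big]=\frac{\sqrt3}4.$$
First take a common amplitude $p\le1/20$ and expand to second order in $p$. The Taylor remainders are at most $p^3/2$ in the second step and $3p^3$ in the third. Hence
$$\Phi_{3,p}\circ\Phi_{2,p}\circ\Phi_{1,p}(\phi)-\phi\ge\tfrac{\sqrt3}4p^2-\tfrac72p^3\ge\tfrac14p^2.$$
Now take $p=p_1$, and replace the last two amplitudes by $p_2$ and $p_3$. This changes the result by at most $2|p_2-p_1|+|p_3-p_1|$. So one epoch increases $\phi$ by at least
$$\tfrac14p_1^2-3\big(|p_2-p_1|+|p_3-p_2|\big).$$
Since $t_k$ is monotone and $\chi$ has total variation $2$, the subtracted terms sum to at most $6\beta\delta$ over the layer. This proves the first claim.

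Let $2^{-j}\le t_0$. By Lemma 3, at least $0.07M_j/(n\eta)-1\ge M_j/(20n\eta)$ epochs satisfy $2^jt_{nB+1}\in[0.7,0.8]$. They belong to layer $j$ and have $p_1=\beta\delta$. Thus $\phi$ increases over the layer by at least
$$\beta\delta\Big(\frac{\lambda\delta M_j}{80n}-6\Big)\ge\beta\delta\Big(\frac{\lambda\delta M_j}{160n}+12\Big),$$
where the inequality holds for small $\varepsilon$ because $M_j\ge1/(2\varepsilon)$. Multiplying by $\sigma_j\ge2\rho\beta2^{-j}$ proves the second claim. ∎

## F. Proof of Theorem 2

Use Appendix E with $I=\mathbb R$, $s_j=1$ and $\tau_j=2\rho\beta$ for all $j$. The stated properties of the problem follow from Lemma 2 and (11). Convergence and the upper bound follow from Theorem 1.

Every layer is tuned and satisfies the hypothesis of Lemma 6. Let $j_0$ be the least integer with $2^{-j_0}\le t_0=g(D)$. Epoch $0$ belongs to layer $j_0-1$ or layer $j_0$. Any decrease of $z$ over layer $j_0-1$ is at most $6\beta\delta\sigma_{j_0-1}=12\beta\delta\sigma_{j_0}$, and the additional term for layer $j_0$ in Lemma 6 covers it. By Lemma 4,
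$$\|\theta_\infty-\omega_0\|\ge z_\infty-z_0\ge c'\eta^2\sum_{j\ge j_0}b_j\ge\frac{c'\eta^2}{204}J(D).\qquad∎$$

## G. Proof of Proposition 2

Let $\mathbb E_k$ denote expectation conditional on $\xi(0),\dots,\xi(k-1)$. For any $\omega\in\Theta^*$, convexity of $f$ and (1) give
$$\mathbb E_k\|\theta_{k+1}-\omega\|^2\le\|\theta_k-\omega\|^2-2\eta(1-\gamma)f(\theta_k).$$
Thus $\|\theta_k-\omega\|^2$ is a nonnegative supermartingale. Almost surely, it converges for all $\omega$ in a countable dense subset of $\Theta^*$, and hence for all $\omega\in\Theta^*$.

On this event the trajectory is bounded, and by Lemma 1 it has a limit point $\theta_\infty\in\Theta^*$. Taking $\omega=\theta_\infty$ shows that the whole trajectory converges. Fatou's lemma with $\omega=\omega_0$ gives the moment bound. ∎

## H. Proof of Theorem 3

By Lemma 4, $\sum_{j\ge0}b_j=\infty$. We can therefore choose $0=j_1<j_2<\cdots$ recursively so that
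$$\sum_{j_m\le j<j_{m+1}}b_j\ge mZ_m,\qquad Z_m:=\mu(r_{j_m+1})^{-1/2}\ge1.$$
Call the layers $j_m\le j<j_{m+1}$ *block $m$*. Choose $(\tau_j,s_j)$ constant on each block, so that every pair in $\{1,\frac12,\frac14,\dots\}\times\{\pm1\}$ occurs in infinitely many blocks. Set $(\tau_j,s_j)=(1,1)$ for $j<0$. The resulting problem does not depend on $\eta$, and item 1 follows from Lemma 2 and (11).

Fix $\eta\le1$ and let
$$U_\eta=\{(u,y,z):u>0,\ \|y\|<\rho\beta g(u)\}.$$
Fix $\theta_0\in U_\eta$ and any sequence of permutations. Lemma 5 applies throughout the run, whether or not a layer is tuned. The interval $[2\rho\beta,4\rho\beta]\subset(0,1]$ contains a power of $\frac12$, so there are infinitely many tuned blocks of each sign.

Take a tuned block $m$ with sign $+1$ and $2^{-j_m}\le t_0$. At its first iteration $k$ we have $d_k\ge u_k>r_{j_m+1}$. Item 2 of Theorem 1 gives $\|\omega_k-\omega_0\|\le DZ_m$, and hence $|z_k-z_0|\le3DZ_m$.

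There are two possibilities. Either $z$ exceeds $\sup I$ during the block, or Lemma 6 applies to all of its layers. In the latter case the block ends with
$$z\ge z_0+(c'\eta^2m-3D)Z_m,$$
and the right-hand side tends to infinity with $m$. Since there are infinitely many such blocks, $\limsup_kz_k\ge\sup I$. The blocks with sign $-1$ give $\liminf_kz_k\le\inf I$ in the same way.

By Lemma 1, $z_{k+1}-z_k\to0$, so every point of $I$ is a limit point of $\{z_k\}_k$. Lemma 1 also gives $d_k\to0$, and in particular $(u_k,y_k)\to0$. The set of limit points of $\{\theta_k\}_k$ is therefore exactly $\Theta^*$. ∎

## I. Proof of Proposition 3

Use (7) with $y$ deleted and $I=\mathbb R$. Choose numbers $|h_i|\le2$ with $\sum_ih_i=0$ and $\sum_ih_i^2=n$. Since $\sum_{j\ge0}b_j=\infty$, there are $\tau_j\in(0,1]$ with $\tau_j\to0$ as $j\to\infty$ and $\sum_{j\ge0}\tau_jb_j=\infty$.

Let $W(\phi)=\sin2\phi-\frac14\sin4\phi$. Then
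$$W'(\phi)=1+4\sin^2\phi\cos2\phi,\qquad|W'|\le3.$$
With $\chi$ as in Appendix E, define
$$H_i(t,z)=\lambda\sum_{j\in\mathbb Z}4^{-j}\big[h_i\chi(2^jt)\cos(2^jz)-\tau_j\chi(2^jt)^2W(2^jz)\big].$$
These functions are admissible for a small absolute constant $\lambda\le1/500$. Lemmas 2 and 3 therefore apply. Put $\beta=\eta\lambda$ and $q_j=\tau_j/\beta$.

At iteration $k$, let $j$ satisfy $\frac12<2^jt_k\le1$, and set $\phi=2^jz_k$ and $p=\beta\chi(2^jt_k)$. Then
$$2^jz_{k+1}=\phi+p\,h_{\xi(k)}\sin\phi+q_jp^2W'(\phi).$$
Define
$$\Psi_j(\phi)=\phi+2q_j\cos2\phi,\qquad X_k=2^{-j}\big[\Psi_j(2^jz_{k+1})-\Psi_j(2^jz_k)\big].$$
For all large $j$ we have $q_j\le1/48$. The increment of $\phi$ is then at most $3p$ in absolute value. Since $|\Psi_j'''|\le16q_j$, Taylor's formula gives
$$\begin{aligned}2^j\,\mathbb E_kX_k&\ge q_jp^2W'(1-4q_j\sin2\phi)-4q_j\cos2\phi\,\big(p^2\sin^2\phi+q_j^2p^4W'^2\big)-72q_jp^3\\&\ge q_jp^2\big(1-12q_j-36p^2-72p\big)\ge\tfrac12q_jp^2.\end{aligned}$$

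By Lemma 3, each $j$ occurs for finitely many iterations, and for each large $j$ at least $0.07M_j/\eta$ of them have $p=\beta$. These contribute at least $0.035\lambda\tau_jb_j$ to $\sum_k\mathbb E_kX_k$. Hence $\sum_k\mathbb E_kX_k=+\infty$ on every sample path.

Next, $|X_k|\le(1+4/\beta)|z_{k+1}-z_k|$, and (5) gives $\sum_k(z_{k+1}-z_k)^2\le D^2$. The martingale $\sum_{k<K}(X_k-\mathbb E_kX_k)$ is thus bounded in $L^2$ and converges almost surely. It follows that $\sum_{k<K}X_k\to+\infty$ almost surely.

Finally, the cosine terms of $X_k$ telescope over the iterations that share the same $j$. So $\sum_{k<K}X_k$ differs from $z_K-z_0$ by at most $\sum_j4q_j2^{-j}$, summed over all $j$ from the initial one onward. This sum is finite, and therefore $z_K\to+\infty$ almost surely. ∎
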